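# How stably does the Euler characteristic transform determine a shape?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euler characteristic transform (ECT) records the Euler characteristic of the part of a shape lying in each half-space. It serves as a feature map in kernel methods and neural networks. Its use is justified by injectivity theorems, which leave open whether shapes with nearby transforms resemble each other. We answer this question. For weighted polyhedral shapes with $N$ vertices in the unit ball of $\mathbb R^d$, the $L^1$ distance between two shapes is at most $O(N^{d-1})$ times the $L^d$ distance between their transforms. No condition on angles, separation, or weights is needed. The power of $N$ is optimal, and stability fails if $L^d$ is replaced by $L^p$ with $p<d$. For unweighted shapes the optimal Hölder exponent w.r.t. $L^p$ is $p/d$, and this exponent remains valid in every definable family, such as semialgebraic sets of bounded description complexity. We deduce inverse stability of the persistent homology transform. We also show that, for fixed $N$, determining a shape up to volume $\varepsilon$ takes $\Theta(\varepsilon^{-d})$ prescribed values of its ECT.

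## 1 Introduction and Motivation

Learning from meshes, images, and geometric graphs requires a representation in which different shapes can be compared. Turner, Mukherjee, and Boyer [22] proposed the Euler characteristic transform (ECT) and the persistent homology transform (PHT) for this purpose. The ECT has since been used in regression [5], image classification [13], and as a differentiable network layer [18]. Both transforms are injective [6, 12, 22], which follows from an inversion formula of Schapira [19]. There are also several results on forward stability, showing that suitable perturbations of a shape change its Euler curves or persistence diagrams only slightly [4, 7, 14, 21].

A learning method, however, works with approximate features. It needs shapes with nearly equal transforms to be nearly equal. To our knowledge, estimates of this kind were available only in special cases. For convex bodies the question reduces to a comparison of norms of support functions [23], and for point clouds to a comparison of sliced and ordinary Wasserstein distances [3, 9]. The theory of normal cycles yields qualitative statements under curvature bounds [11]. The isometry theorem in [16] concerns interleavings of sheaves, which require maps that are compatible across directions. The inverse theorems in [20] concern a different invariant. See [15] for a survey of inverse problems for persistence.

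We determine the inverse stability of the ECT in every dimension. Section 2 exhibits three degeneracies which limit what can be true:

- **D.1** vertices at which the shape is almost flat,
- **D.2** large numbers of such vertices,
- **D.3** small components with Euler characteristic zero.

Theorem 3.4 matches the limits imposed by the first two on weighted polyhedral shapes. The third explains why the Hausdorff distance can only be controlled under an additional hypothesis. Theorem 3.5 extends the optimal Hölder exponent to curved shapes.

### 1.1 Inverse stability of the Euler characteristic transform

Let $d\ge2$. We write $B(x,r)$ for closed balls in $\mathbb R^d$, $B:=B(0,1)$, and $\sigma$ for the uniform probability measure on the unit sphere $\mathbb S$. The Hausdorff distance is denoted by $d_H$. Unless stated otherwise, $c,C>0$ and the constants implicit in $\asymp$ depend only on $d$.

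There is a unique linear functional $\chi$ on the span of the indicator functions of closed convex sets such that $\chi(\mathbf 1_P)=1$ for every non-empty closed convex $P$ [2, Theorem I.7.4]. On finite unions of compact convex sets it gives the usual Euler characteristic.

The class $\mathcal W_N$ of *weighted shapes* with $N$ vertices consists of all finite sums
$$
\varphi=\sum_i w_i\mathbf 1_{\operatorname{conv}V_i},\qquad w_i\in\mathbb R,\quad \emptyset\ne V_i\subseteq V\subseteq B,\quad |V|\le N. \tag{1}
$$
The vertex set $V$ may depend on $\varphi$, and the polytopes may overlap. The *Euler characteristic transform* of $\varphi$ is
$$
E\varphi(v,t):=\chi\big(\varphi\,\mathbf 1_{\{x:\,v\cdot x\le t\}}\big)=\sum_i w_i\,\mathbf 1\Big[\min_{q\in V_i}v\cdot q\le t\Big],\qquad (v,t)\in\mathbb R^d\times\mathbb R. \tag{2}
$$
We measure transforms on $Z:=\mathbb S\times[-2,2]$, using $\mu:=\sigma\otimes dt$ and the norms $\|\cdot\|_p$ of $L^p(\mu)$.

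Let $\mathcal K_N$ be the class of subsets of $B$ which underlie a geometric simplicial complex with at most $N$ vertices. By inclusion–exclusion, $\mathbf 1_K\in\mathcal W_N$ for $K\in\mathcal K_N$. We abbreviate $EK:=E\mathbf 1_K$. The larger class $\mathcal W_N$ also contains grey-scale images and the weighted complexes of [13]. We study the following question.

> Can the distance between two shapes be bounded in terms of the distance between their transforms, knowing only the number of vertices?

**Definition 1.1 (Inverse stability).** The ECT is *inverse stable* on a class $\mathcal C$ w.r.t. $L^p$, with constant $\kappa$ and exponent $\alpha>0$, if
$$
\|\varphi-\psi\|_{L^1(\mathbb R^d)}\le\kappa\,\|E\varphi-E\psi\|_p^{\alpha}\qquad\text{for all }\varphi,\psi\in\mathcal C .
$$
For sets $K,L$ the left-hand side is the volume of the symmetric difference $K\triangle L$.

### 1.2 Implications of inverse stability for learning with shapes

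The first corollary collects the upper and lower bounds. All proofs for this section are in Appendix A.1.

**Corollary 1.2 (Optimal inverse stability).** *Let $N\ge2d$.*

1. *For $d\le p\le\infty$, the ECT is inverse stable on $\mathcal W_N$ w.r.t. $L^p$ with exponent $1$. The best constant is $\asymp N^{d-1}$.*
2. *For $1\le p<d$, its inverse on $\mathcal W_N$ is not continuous from $L^p$ to $L^1$.*
3. *For $1\le p<\infty$, it is inverse stable on $\mathcal K_N$ w.r.t. $L^p$ with constant $CN^{d-1}$ and exponent $p/d$. No larger exponent is possible with any constant.*

In particular, every target function on $\mathcal W_N$ that is $1$-Lipschitz w.r.t. $L^1$ is a $CN^{d-1}$-Lipschitz function of the feature $E\varphi\in L^d(\mu)$. The usual $L^2$ distance between features has such a property for planar shapes, but not for weighted shapes in three dimensions.

In applications only finitely many values of the ECT are stored. Finitely many directions determine a shape exactly under assumptions which include a lower bound on the curvature at its vertices [6]. Approximate determination needs no such assumption.

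**Corollary 1.3 (Finitely many features).** *Let $0<\rho\le1$ and let $G\subseteq Z$ be a finite set such that every point of $Z$ is within distance $\rho$ of $G$. If $K,L\in\mathcal K_N$ and their transforms differ at $H$ points of $G$, then*
$$
\operatorname{vol}(K\triangle L)\le C\rho\,\big(N^{d-1}H^{1/d}+N^d\big).
$$
*Conversely, for any $n\ge1$ points of $Z$ there are $K,L\in\mathcal K_{d+1}$ whose transforms agree at these points and which satisfy $\operatorname{vol}(K\triangle L)\ge c\,n^{-1/d}$.*

One can choose $|G|\le C\rho^{-d}$, so the two bounds have the same order for fixed $N$.

Next we turn to the PHT. Let $b_{K,L}(v)$ be the largest bottleneck distance, over all homological degrees, between the sublevel set barcodes of $x\mapsto v\cdot x$ on $K$ and on $L$. The coefficient field is arbitrary.

**Corollary 1.4 (Persistent homology transform).** *For $K,L\in\mathcal K_N$ it holds that*
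$$
\operatorname{vol}(K\triangle L)\le CN^d\min\Big\{\sup_{v\in\mathbb S}b_{K,L}(v),\ \Big(\int_{\mathbb S}b_{K,L}\,d\sigma\Big)^{1/d}\Big\}.
$$
*For $N\ge d+1$ the exponent $1/d$ is optimal.*

Volume says nothing about curves and surfaces. For these we have the following bound, whose hypothesis holds in particular if the intersections in question are contractible.

**Corollary 1.5 (Hausdorff distance).** *Let $K,L\in\mathcal K_N$ be non-empty. Suppose that $\chi(K\cap B(x,r))\ne0$ for all $x\in K$ and $0<r<r_0$, and likewise for $L$. Then*
$$
\min\{d_H(K,L),r_0\}\le CN^{d-1}\|EK-EL\|_d .
$$

## 2 Obstacles to inverse stability - degeneracies of shapes

The claims in this section are verified in Appendix A.2. Let $y_1,\dots,y_d\in\mathbb R^{d-1}$ be the vertices of a regular simplex centered at the origin, with $|y_i|=1/2$. For $h\in[0,\frac14]^d$ and $0<\eta\le\frac14$ define
$$
F_h:=\operatorname{conv}\{(y_i,h_i)\}_{i=1}^d,\qquad z_h:=\Big(0,\frac{h_1+\dots+h_d+\eta}{d}\Big),\qquad P_h:=\operatorname{conv}(F_h\cup\{z_h\}).
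$$
Thus $P_h\subseteq B$ is a thin pyramid with base $F_h$ and apex $z_h$.

### 2.1 Failure of inverse stability w.r.t. volume

Very few half-spaces separate an almost flat vertex from its neighbours.

**Example 2.1 (Failure due to a flat vertex).** For $1\le p<\infty$ we have
$$
\operatorname{vol}(P_0\triangle F_0)\asymp\eta\qquad\text{and}\qquad\|EP_0-EF_0\|_p\asymp\eta^{d/p}.
$$
Hence $\varphi_\eta:=\eta^{-1}(\mathbf 1_{P_0}-\mathbf 1_{F_0})$ satisfies $\|\varphi_\eta\|_{L^1}\asymp1$, while $\|E\varphi_\eta\|_p\to0$ as $\eta\to0$ if $p<d$.

Stacking these pyramids shows that no modulus of continuity works for all sets at once.

**Example 2.2 (Failure due to many flat vertices).** Let $M\in\mathbb N$ and $\eta=1/(4M)$. Let $K$ be the union of the $F_h$ and $L$ the union of the $P_h$ over $h=j\eta(1,\dots,1)$, $0\le j<M$. Then $K,L\in\mathcal K_{(d+1)M}$ and, for $1\le p<\infty$,
$$
\operatorname{vol}(K\triangle L)\asymp1\qquad\text{and}\qquad\|EK-EL\|_p^p\asymp M^{1-d}.
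$$

In a weighted shape the pyramids may overlap. They can then share their vertices, which makes the effect much stronger.

**Example 2.3 (Failure due to shared flat vertices).** Let $M\in\mathbb N$, $\eta=1/(4M)$, and
$$
\varphi:=\sum_{h\in\eta\{0,\dots,M-1\}^d}(\mathbf 1_{P_h}-\mathbf 1_{F_h}).
$$
Then $\varphi\in\mathcal W_{2dM}$ and $\|\varphi\|_{L^1}\asymp M^{d-1}$, although $E\varphi$ takes only the values $0$ and $1$.

### 2.2 Failure of inverse stability w.r.t. Hausdorff distance

The local hypothesis in Corollary 1.5 cannot be dropped, even for four vertices.

**Example 2.4 (Failure due to a small cycle).** Let $L=\{0\}$. Let $K$ be the union of $L$ and the boundary of a triangle of diameter $\eta$ in $B\setminus B(0,\frac12)$. Then $d_H(K,L)\ge\frac12$ and $\|EK-EL\|_p^p\le\eta$ for $1\le p<\infty$.

## 3 Inverse stability for polyhedral and tame shapes

We prove more than a volume bound. If two shapes have close transforms and equal Euler characteristic, then their difference can be written in terms of convex pieces which pair up at small distances.

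**Definition 3.1 (Matching cost).** For a weighted shape $\varphi$ let
$$
T(\varphi):=\inf\Big\{\sum_j|u_j|\,d_H(P_j,Q_j)\ :\ \varphi=\sum_j u_j(\mathbf 1_{P_j}-\mathbf 1_{Q_j})\Big\}.
$$
The sums are finite, the identity holds at every point, and $P_j,Q_j$ are non-empty closed convex sets, possibly unbounded.

**Proposition 3.2 (Small matching cost $\Rightarrow$ close shapes).** *For all $\varphi\in\mathcal W_N$, $v\in\mathbb S$, and $x\in\mathbb R^d$,*
$$
\|\varphi\|_{L^1}\le C\,T(\varphi),\qquad\int_{\mathbb R}|E\varphi(v,t)|\,dt\le T(\varphi),\qquad\int_0^\infty|\chi(\varphi\mathbf 1_{B(x,r)})|\,dr\le T(\varphi).
$$

By (2), the value $E\varphi(v,t)$ depends only on the set $A$ of vertices in the half-space. For $\varphi$ as in (1) and $\emptyset\ne A\subsetneq V$, we denote this value and the *margin* of $A$ by
$$
e_A:=\sum_{i:\,V_i\cap A\ne\emptyset}w_i,\qquad m_A:=\operatorname{dist}\big(\operatorname{conv}A,\operatorname{conv}(V\setminus A)\big).
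$$
If the margin is small, few half-spaces cut off $A$, and $e_A$ is hard to observe. The next theorem shows that its effect on the shape is then small as well.

**Theorem 3.3 (Inverse stability for a given vertex set).** *Let $V\subseteq B$ consist of $N\ge d+1$ points. There are integers $k_A\ge0$, indexed by $\emptyset\ne A\subsetneq V$, with*
$$
\sum_Ak_A\le\sum_Ak_A^{d/(d-1)}\le CN^d, \tag{3}
$$
*such that every $\varphi$ as in (1) with $\chi(\varphi)=0$ satisfies*
$$
T(\varphi)\le\sum_Ak_A|e_A|m_A\qquad\text{and}\qquad\operatorname{vol}\{\varphi\ne0\}\le C\sum_{A:\,e_A\ne0}k_Am_A. \tag{4}
$$

The proof evaluates Schapira's formula on wedge-shaped sets of half-spaces. This gives an alternating sum of cones, as in the Brianchon–Gram identity and the calculus of virtual polytopes [17]. The cones come in pairs whose distance is at most a margin. The count (3) is an application of the zone theorem of the kind found in [1].

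The half-spaces cutting off $A$ have measure at least $c\,m_A^d$. This is the origin of the exponent $d$ in our main result.

**Theorem 3.4 (Inverse stability on $\mathcal W_N$).** *Every $\varphi\in\mathcal W_N$ satisfies*
$$
\|\varphi\|_{L^1}\le CN^{d-1}\|E\varphi\|_d\qquad\text{and}\qquad\operatorname{vol}\{\varphi\ne0\}\le CN^{d-1}\mu\{E\varphi\ne0\}^{1/d}. \tag{5}
$$
*If $\chi(\varphi)=0$, then moreover*
$$
T(\varphi)\le CN^{d-1}\|E\varphi\|_d\qquad\text{and}\qquad T(\varphi)\le CN^d\sup_{v\in\mathbb S}\int_{\mathbb R}|E\varphi(v,t)|\,dt. \tag{6}
$$

Together with Proposition 3.2, the last estimate gives a two-sided geometric description of the ECT distance used in [14]. For shapes with equal Euler characteristic, it agrees with the matching cost of their difference up to a factor $CN^d$.

The injectivity theorems in [6, 12] also cover curved shapes. Fix an o-minimal structure on the real field [8]. A family $(K_a)$ of compact sets is *definable* if $\{(a,x):x\in K_a\}$ is definable. An example is the family of compact semialgebraic sets described by a bounded number of polynomials of bounded degree. As before, $EK(v,t)$ is the Euler characteristic of $\{x\in K:v\cdot x\le t\}$.

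**Theorem 3.5 (Inverse stability on definable families).** *For every definable family $\mathcal F$ of compact subsets of $B$ there is a constant $C_{\mathcal F}$ with the following property. For $K,L\in\mathcal F$ put $\delta:=\sup_{v\in\mathbb S}\int_{-2}^2|EK-EL|(v,t)\,dt$. Then*
$$
\operatorname{vol}(K\triangle L)+\sup_{x\in B}\int_0^2\big|\chi(K\cap B(x,r))-\chi(L\cap B(x,r))\big|\,dr\le C_{\mathcal F}\,\delta
$$
*and*
$$
\delta\le C_{\mathcal F}\,\mu\{EK\ne EL\}^{1/d}.
$$

Since the transforms are integer valued, the ECT is inverse stable on $\mathcal F$ w.r.t. $L^p$ with exponent $p/d$. Degrees and singularities affect only the constant. The proofs for this section are in Appendix A.3.

## 4 Outlook

For weighted shapes we have determined the admissible $L^p$ norms and the order of the constant. For unweighted shapes we have determined the Hölder exponent, but not the best power of $N$. By Example 2.2 and Theorem 3.4, that power lies between $1-1/d$ and $d-1$. An improvement of the upper bound would have to use that the simplices of an embedded complex do not cross.

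Theorem 3.5 does not give an explicit constant. It would be useful to bound it in terms of curvature. Finally, our results guarantee that any shape of the given complexity which fits the features is close to the true one. Finding such a shape efficiently from noisy features is a separate problem.

## References

[1] B. Aronov, J. Matoušek, and M. Sharir. On the sum of squares of cell complexities in hyperplane arrangements. *J. Combin. Theory Ser. A*, 65, 1994.

[2] A. Barvinok. *A Course in Convexity*. American Mathematical Society, 2002.

[3] M. Carrière, M. Cuturi, and S. Oudot. Sliced Wasserstein kernel for persistence diagrams. In *ICML*, 2017.

[4] D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.*, 37, 2007.

[5] L. Crawford, A. Monod, A. X. Chen, S. Mukherjee, and R. Rabadán. Predicting clinical outcomes in glioblastoma: an application of topological and functional data analysis. *J. Amer. Statist. Assoc.*, 115, 2020.

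[6] J. Curry, S. Mukherjee, and K. Turner. How many directions determine a shape and other sufficiency results for two topological transforms. *Trans. Amer. Math. Soc. Ser. B*, 9, 2022.

[7] P. Dłotko and D. Gurnari. Euler characteristic curves and profiles: a stable shape invariant for big data problems. *GigaScience*, 12, 2023.

[8] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[9] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

[10] H. Edelsbrunner, R. Seidel, and M. Sharir. On the zone theorem for hyperplane arrangements. *SIAM J. Comput.*, 22, 1993.

[11] J. H. G. Fu. Curvature measures of subanalytic sets. *Amer. J. Math.*, 116, 1994.

[12] R. Ghrist, R. Levanger, and H. Mai. Persistent homology and Euler integral transforms. *J. Appl. Comput. Topol.*, 2, 2018.

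[13] Q. Jiang, S. Kurtek, and T. Needham. The weighted Euler curve transform for shape and image analysis. In *CVPR Workshops*, 2020.

[14] L. Marsh and D. Beers. Stability and inference of the Euler characteristic transform. arXiv:2303.13200, 2023.

[15] S. Oudot and E. Solomon. Inverse problems in topological persistence. In *Topological Data Analysis*, Abel Symposia 15. Springer, 2020.

[16] F. Petit and P. Schapira. Thickening of the diagonal and interleaving distance. *Selecta Math.*, 29, 2023.

[17] A. V. Pukhlikov and A. G. Khovanskii. Finitely additive measures of virtual polytopes. *St. Petersburg Math. J.*, 4, 1993.

[18] E. Röell and B. Rieck. Differentiable Euler characteristic transforms for shape classification. In *ICLR*, 2024.

[19] P. Schapira. Tomography of constructible functions. In *Applied Algebra, Algebraic Algorithms and Error-Correcting Codes*, 1995.

[20] E. Solomon, A. Wagner, and P. Bendich. From geometry to topology: inverse theorems for distributed persistence. In *SoCG*, 2022.

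[21] V. Stojanović. Probabilistic stability transfer for one-dimensional Euler characteristic transforms. arXiv:2610.26870, 2026.

[22] K. Turner, S. Mukherjee, and D. M. Boyer. Persistent homology transform for modeling shapes and surfaces. *Inf. Inference*, 3, 2014.

[23] R. A. Vitale. $L_p$ metrics for compact, convex sets. *J. Approx. Theory*, 45, 1985.

## A Appendix - Proofs and Additional Material

### A.1 Section 1

#### A.1.1 Additional Material

For a finite set $V\subseteq B$ and $\emptyset\ne A\subsetneq V$ put
$$
\ell_q(v,t):=t-v\cdot q,\qquad\theta_A(v):=\min_{q\in V\setminus A}v\cdot q-\max_{q\in A}v\cdot q,
$$
$$
R_A:=\{(v,t)\in\mathbb R^{d+1}:\ \ell_q(v,t)\ge0\text{ for }q\in A,\ \ \ell_q(v,t)<0\text{ for }q\in V\setminus A\}.
$$
The sets $R_A$ are disjoint, and $E\varphi=e_A$ on $R_A$. The section of $R_A$ at $v$ is a half-open interval of length $\max\{\theta_A(v),0\}$. It lies in $[-1,1]$ if $v\in\mathbb S$.

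**Lemma A.1 (Margins).** *For all $v$ we have $\theta_A(v)\le m_A|v|$. If $m_A>0$, there is $(v_A,t_A)\in\mathbb S\times[-1,1]$ such that $\theta_A(v_A)=m_A$ and $R_A$ contains all points within distance $m_A/4$ of $(v_A,t_A)$. In particular, $\mu(R_A\cap Z)\ge c\,m_A^d$.*

*Proof.* Take $a\in\operatorname{conv}A$ and $b\in\operatorname{conv}(V\setminus A)$ with $|b-a|=m_A$. Then $\theta_A(v)\le v\cdot(b-a)\le m_A|v|$.

If $m_A>0$, let $v_A:=(b-a)/m_A$ and $t_A:=v_A\cdot(a+b)/2$. Since $a,b$ is a closest pair, $v_A\cdot q\le v_A\cdot a$ on $A$ and $v_A\cdot q\ge v_A\cdot b$ on $V\setminus A$. Hence $\theta_A(v_A)=m_A$ and $|\ell_q(v_A,t_A)|\ge m_A/2$ for all $q\in V$. Each $\ell_q$ is $\sqrt2$-Lipschitz, so it keeps its sign within distance $m_A/4$. The measure bound follows because $m_A\le2$. ∎

#### A.1.2 Proofs

The corollaries use the results of Sections 2 and 3, whose proofs do not depend on them. Given $K,L\in\mathcal K_N$, we write $\varphi:=\mathbf 1_K-\mathbf 1_L$. We take $V$ to be the union of their vertex sets, enlarged to $d+1$ points if necessary.

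*Proof of Corollary 1.2.* Differences of elements of $\mathcal W_N$ lie in $\mathcal W_{2N}$, and $\|\cdot\|_d\le C\|\cdot\|_p$ for $p\ge d$. So (5) gives the upper bound in Claim 1. Example 2.3 with $M=\lfloor N/(2d)\rfloor$ gives the lower bound. Claim 2 is Example 2.1. For Claim 3, integrality gives $\mu\{EK\ne EL\}\le\|EK-EL\|_p^p$, and we apply the second estimate in (5). Letting $\eta\to0$ in Example 2.1 excludes larger exponents. ∎

*Proof of Corollary 1.3.* The upper bound is trivial if $\rho>\frac14$, so let $\rho\le\frac14$. A ball of radius $\rho$ in $Z$ has measure at most $C\rho^d$.

If $\chi(\varphi)\ne0$, the transforms differ throughout $\mathbb S\times[1,2]$. The $\rho$-balls around the points of $G$ in this set cover $\mathbb S\times[\frac54,2]$. Thus $H\ge c\rho^{-d}$, and the bound is again trivial.

Now let $\chi(\varphi)=0$. If $m_A\ge8\rho$, then by Lemma A.1 the $\rho$-balls around the points of $G\cap R_A$ cover the ball in $Z$ of radius $m_A/8$ around $(v_A,t_A)$. Hence $|G\cap R_A|\ge c(m_A/\rho)^d$, and
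$$
\sum_{A:\ e_A\ne0,\ m_A\ge8\rho}m_A^d\le C\rho^dH.
$$
By (3) and Hölder's inequality, these sets $A$ contribute at most $CN^{d-1}\rho H^{1/d}$ to the volume bound in (4). The remaining ones contribute at most $C\rho\sum_Ak_A\le C\rho N^d$.

For the converse let $M:=\lfloor n^{1/d}\rfloor+1$ and $\eta:=1/(4M)$. By Lemma A.2 below, the $M^d>n$ sets $\{EP_h\ne EF_h\}$ with $h\in\eta\{0,\dots,M-1\}^d$ are disjoint. One of them contains none of the given points, and $\operatorname{vol}(P_h\triangle F_h)\asymp1/M$. ∎

*Proof of Corollary 1.4.* If $\chi(\varphi)\ne0$, the numbers of infinite bars differ in some degree, and $b_{K,L}=\infty$. So assume $\chi(\varphi)=0$.

Let $e_A\ne0$. We claim that $b_{K,L}(v)\ge\theta_A(v)/2$ for $v\in\mathbb S$. Suppose not, and let $t$ be the midpoint of the section of $R_A$ at $v$. Finite endpoints of bars are heights of vertices, so they have distance at least $\theta_A(v)/2$ from $t$. A matching of cost less than $\theta_A(v)/2$ must therefore pair every bar containing $t$ with another bar containing $t$. Hence the Betti numbers at level $t$ agree, contradicting $e_A\ne0$.

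Lemma A.1 now gives $m_A\le2\sup b_{K,L}$ and
$$
c\,m_A^d\le\mu(R_A\cap Z)\le2\int_{\mathbb S}b_{K,L}\,d\sigma .
$$
The estimate follows from (3) and (4). In Example 2.1 both sets are convex, so each has a single bar, which is infinite. Thus $\int b_{P_0,F_0}\,d\sigma=\|EP_0-EF_0\|_1\asymp\eta^d$, which proves optimality. ∎

*Proof of Corollary 1.5.* If $\chi(\varphi)\ne0$, then $\|E\varphi\|_d\ge1$, while $d_H(K,L)\le2$. Otherwise we may assume by symmetry that some $x\in K$ has distance $d_H(K,L)$ from $L$. For $0<r<\min\{d_H(K,L),r_0\}$, the number $\chi(\varphi\mathbf 1_{B(x,r)})=\chi(K\cap B(x,r))$ is a non-zero integer. Apply Proposition 3.2 and (6). ∎

### A.2 Section 2

#### A.2.1 Additional Material

**Lemma A.2 (Thin pyramids).** *We have $\operatorname{vol}(P_h)\asymp\eta$. On $Z$, the function $EP_h-EF_h$ is the indicator of a set $U_h$ with $\mu(U_h)\asymp\eta^d$. For distinct $h\in\eta\mathbb Z^d\cap[0,\frac14]^d$ these sets are disjoint.*

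*Proof.* The apex lies at vertical distance $\eta/d$ above the barycenter of $F_h$, which gives the volume. The set $U_h$ consists of the half-spaces that contain $z_h$ and miss $F_h$. Such a half-space has $v_d<0$, since otherwise it would contain that barycenter. It therefore has the form $\{(y,s):s\ge\lambda(y)\}$ with $\lambda$ affine.

Use $\lambda_i:=\lambda(y_i)$ as coordinates. As $\lambda(0)=\frac1d\sum_i\lambda_i$, the set $U_h$ is given by
$$
\lambda_i>h_i\quad(1\le i\le d),\qquad\sum_i(\lambda_i-h_i)\le\eta .
$$
This is a simplex of volume $\eta^d/d!$ contained in $h+(0,\eta)^d$, which proves disjointness. The map
$$
\lambda\mapsto(v,t)=\frac{\big((\nabla\lambda,-1),\,-\lambda(0)\big)}{\sqrt{1+|\nabla\lambda|^2}}
$$
is a diffeomorphism onto $\{v\in\mathbb S:v_d<0\}\times\mathbb R$. Its Jacobian is therefore bounded above and below on $[0,\frac12]^d$, and $\mu(U_h)\asymp\eta^d$ follows. ∎

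#### A.2.2 Proofs

*Proof of Examples 2.1–2.3.* Example 2.1 is immediate from Lemma A.2. In Example 2.2 the $M$ pyramids are disjoint, as they have height $\eta/d<\eta$. Hence $\operatorname{vol}(K\triangle L)\asymp M\eta$, and $EL-EK$ is the indicator of a set of measure $\asymp M\eta^d$.

In Example 2.3 there are $dM$ base vertices. The apex $z_h$ depends only on $h_1+\dots+h_d$, which takes at most $dM$ values. All summands are non-negative, so $\|\varphi\|_{L^1}\asymp M^d\eta$. Finally, $E\varphi$ is the indicator of the disjoint union of the $U_h$. ∎

*Proof of Example 2.4.* A half-space meets the boundary of the triangle in the empty set, the whole cycle, or a contractible set. Only the last case gives a non-zero Euler characteristic, namely $1$. For each $v$, it occurs on an interval of values $t$ of length at most $\eta$. ∎

### A.3 Section 3

#### A.3.1 Additional Material

We use the following standard results.

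- **Zone theorem** [10]. Consider an arrangement of $n$ hyperplanes in $\mathbb R^d$ and one further hyperplane. The total number of vertices of the cells met by that hyperplane, counted separately for each cell, is at most $Cn^{d-1}$.
- **Euler calculus** [8, Chapters 3–4]. Finitely many definable sets admit a common cell decomposition. The o-minimal Euler characteristic $\chi_c$ is finitely additive. It equals $(-1)^k$ on $k$-dimensional cells and on relatively open $k$-dimensional convex polyhedra, and it is the usual Euler characteristic on compact sets. In a definable family it is a definable function of the parameter with finitely many values. Integration against $\chi_c$ satisfies Fubini's theorem.
- **Hardt triviality** [8, Chapter 9]. The target of a continuous definable map has a finite definable partition such that, over each part, the map is homeomorphic to a product projection.

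We also use that $\chi_c$ of a locally compact definable set is the Euler characteristic of its rational cohomology with compact supports, denoted by $H_c^*$.

**Lemma A.3 (Close convex sets).** *Non-empty closed convex sets $P,Q$ satisfy $\operatorname{vol}((P\triangle Q)\cap B)\le C\,d_H(P,Q)$.*

*Proof.* On $P\setminus Q$ we have $0<\operatorname{dist}(\cdot,Q)\le d_H(P,Q)$. For $r>0$, the set $B\cap\{\operatorname{dist}(\cdot,Q)=r\}$ is empty or lies in the boundary of the convex body $(Q+rB)\cap2B$. Its area is thus at most that of $2\mathbb S$. Apply the coarea formula, and then exchange $P$ and $Q$. ∎

The next lemma is a version, uniform in definable families, of the stability of Euler curves [4, 7].

**Lemma A.4 (Close functions).** *Let $(X_z)$ be a definable family of locally compact sets. Let $f,g$ be continuous definable real functions on $\{(z,u):u\in X_z\}$. There is a constant $C'$, independent of $z$, such that*
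$$
\int_{\mathbb R}\big|\chi_c\{f_z\le s\}-\chi_c\{g_z\le s\}\big|\,ds\le C'\sup_{X_z}|f_z-g_z|.
$$

*Proof.* Apply Hardt triviality to $(z,u)\mapsto(z,f_z(u))$ and to $(z,u)\mapsto(z,g_z(u))$. The resulting parts meet each line $\{z\}\times\mathbb R$ in a uniformly bounded number of points and intervals. So there is a set $\Sigma_z\subseteq\mathbb R$ of uniformly bounded cardinality such that $f_z$ and $g_z$ are product projections over every interval avoiding $\Sigma_z$.

If $[s,s']$ avoids $\Sigma_z$, then $\{s<f_z\le s'\}$ is a product with a half-open interval, and its $H_c^*$ vanishes. By the long exact sequence, the closed inclusion $\{f_z\le s\}\subseteq\{f_z\le s'\}$ induces an isomorphism on $H_c^*$. The same holds for $g_z$.

Let $\eta:=\sup|f_z-g_z|$, which we may assume to be finite. Suppose that $[s-\eta,s+2\eta]$ avoids $\Sigma_z$, and consider the closed inclusions
$$
\{f_z\le s-\eta\}\subseteq\{g_z\le s\}\subseteq\{f_z\le s+\eta\}\subseteq\{g_z\le s+2\eta\}.
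$$
Both compositions of two consecutive inclusions induce isomorphisms, so the middle inclusion does too. Hence
$$
\chi_c\{g_z\le s\}=\chi_c\{f_z\le s+\eta\}=\chi_c\{f_z\le s\}.
$$
The integrand therefore vanishes outside a set of measure at most $3\eta|\Sigma_z|$, and it is uniformly bounded. ∎

#### A.3.2 Proofs

*Proof of Proposition 3.2.* Fix a representation of finite cost as in Definition 3.1. Since $\varphi$ vanishes outside $B$, the first estimate follows from Lemma A.3.

Let $f$ be convex and $1$-Lipschitz. Then $\chi(\mathbf 1_P\mathbf 1_{\{f\le t\}})$ equals $0$ for $t<\inf_Pf$ and $1$ for $t>\inf_Pf$. The infima over $P_j$ and $Q_j$ are either both $-\infty$ or differ by at most $d_H(P_j,Q_j)$. By linearity,
$$
\int_{\mathbb R}|\chi(\varphi\mathbf 1_{\{f\le t\}})|\,dt\le\sum_j|u_j|\,d_H(P_j,Q_j).
$$
Choose $f(y)=v\cdot y$ and $f(y)=|y-x|$. ∎

*Proof of Theorem 3.3.* In Steps 1–4 we assume that any $d+1$ points of $V$ are affinely independent. Equivalently, any $d+1$ of the linear forms $\ell_q$ are linearly independent. Since $\chi(\varphi)=0$, the transform vanishes when the half-space contains all vertices or none. Thus
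$$
E\varphi=\sum_{A:\,m_A>0}e_A\mathbf 1_{R_A}\qquad\text{on }\mathbb R^{d+1}. \tag{7}
$$
We set $k_A:=0$ if $m_A=0$.

**Step 1: Decomposition into wedges.** Let $m_A>0$, and let $\Gamma_A$ be the open cone obtained by making all inequalities in the definition of $R_A$ strict. Then
$$
\mathbf 1_{R_A}(v,t)=\lim_{\eta\downarrow0}\mathbf 1_{\Gamma_A}(v,t+\eta). \tag{8}
$$
The closure of $\Gamma_A$ is the cone over a simple $d$-dimensional polytope. Let $r_A$ be the number of its vertices and $f_A$ the number of its facets. Each vertex belongs to $d!$ complete flags. Barycentric subdivision therefore partitions $\Gamma_A$ into at most $Cr_A$ relatively open simplicial cones $\tau$.

Each $\tau$ is described by $d+1$ homogeneous linear equations and strict inequalities. If one of the equations involves $t$, then $\lim_{\eta\downarrow0}\mathbf 1_\tau(v,t+\eta)=0$ everywhere. Otherwise
$$
\tau=\{(v,t):\ v\in U,\ \max_ia_i\cdot v<t<\min_jb_j\cdot v\},
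$$
where $U$ is a relatively open polyhedral cone. Both index sets are non-empty, because the sections of $\Gamma_A$ are bounded. Taking the limit in (8) makes the lower inequality non-strict.

Subdivide $U$ according to the signs of all differences of the at most $d+1$ forms $a_i\cdot v$ and $b_j\cdot v$. This gives at most $C$ parts, on each of which the maximum and the minimum are linear and their order is fixed. Consequently $R_A$ is a disjoint union of $k_A\le Cr_A$ *wedges*
$$
W=\{(v,t):\ v\in\gamma,\ a\cdot v\le t<b\cdot v\},
$$
where $\gamma$ is a non-empty relatively open convex polyhedral cone and, by Lemma A.1,
$$
0<(b-a)\cdot v\le m_A|v|\qquad\text{for }v\in\gamma. \tag{9}
$$

**Step 2: Inversion.** Fix $x\in\mathbb R^d$. The set $\{v\in\mathbb R^d:\min_{q\in V_i}v\cdot q>v\cdot x\}$ is an open convex polyhedral cone. It is non-empty exactly if $x\notin\operatorname{conv}V_i$. Its complement therefore has $\chi_c$ equal to $(-1)^d\mathbf 1_{\operatorname{conv}V_i}(x)$. By (2) we obtain Schapira's formula in the form
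$$
\varphi(x)=(-1)^d\int_{\mathbb R^d}E\varphi(v,v\cdot x)\,d\chi_c(v). \tag{10}
$$

For a wedge $W$ let $\gamma^*:=\{y:y\cdot v\ge0\text{ for all }v\in\gamma\}$, and put
$$
P_W:=a+\gamma^*,\qquad Q_W:=b+\gamma^* .
$$
The set $\{v:(v,v\cdot x)\in W\}$ is the difference of the nested sets
$$
\{v\in\gamma:(x-b)\cdot v<0\}\ \supseteq\ \{v\in\gamma:(x-a)\cdot v<0\}.
$$
The first is empty exactly if $x\in Q_W$, and the second exactly if $x\in P_W$. When non-empty, each is a relatively open convex polyhedron of dimension $\dim\gamma$. Their difference thus has $\chi_c$ equal to $(-1)^{\dim\gamma}(\mathbf 1_{P_W}-\mathbf 1_{Q_W})(x)$. Combining this with (7) and (10) yields
$$
\varphi=\sum_Ae_A\sum_{W\subseteq R_A}(-1)^{d-\dim\gamma}\,(\mathbf 1_{P_W}-\mathbf 1_{Q_W}), \tag{11}
$$
where the inner sum runs over the $k_A$ wedges from Step 1.

**Step 3: The paired cones are close.** By (9) we have $b-a\in\gamma^*$, so $Q_W\subseteq P_W$. Let $u$ be the nearest point to $b-a$ in the closed cone $\overline\gamma$. Then $y:=u-(b-a)$ lies in $\gamma^*$ and is orthogonal to $u$. By (9) and continuity,
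$$
|u|^2=(b-a)\cdot u\le m_A|u|.
$$
Moreover, $P_W+u=b+y+\gamma^*\subseteq Q_W$. Hence $d_H(P_W,Q_W)\le m_A$, and (11) gives the first estimate in (4).

By (11), the set $\{\varphi\ne0\}$ is covered by the sets $(P_W\triangle Q_W)\cap B$ with $W\subseteq R_A$ and $e_A\ne0$. Lemma A.3 gives the second estimate.

**Step 4: Counting.** Every vertex of a simple $d$-polytope is an endpoint of an edge, and every edge is the intersection of $d-1$ facets. Therefore $r_A\le2f_A^{d-1}$ and $k_A^{d/(d-1)}\le Cr_Af_A$. Let $\mathcal A_q$ be the collection of those $A$ for which $\overline{\Gamma_A}$ has a facet in $\{\ell_q=0\}$. Then
$$
\sum_Ak_A^{d/(d-1)}\le C\sum_{q\in V}\sum_{A\in\mathcal A_q}r_A .
$$

Fix $q$, and recall that $r_A$ counts the extreme rays of $\overline{\Gamma_A}$. An extreme ray inside $\{\ell_q=0\}$ lies on exactly $d-1$ further hyperplanes $\{\ell_{q'}=0\}$. There are at most $2N^{d-1}$ such rays, and each belongs to at most $2^d$ of the cones.

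The other extreme rays correspond to vertices of the cell $\Gamma_A\cap\{\ell_q=\pm1\}$, where the sign is that of $\ell_q$ on $\Gamma_A$. This is a cell in an arrangement of $N-1$ hyperplanes in a $d$-dimensional affine space. For $A\in\mathcal A_q$ it is unbounded, because $\overline{\Gamma_A}$ contains a non-zero vector on which $\ell_q$ vanishes.

In each of the two affine spaces choose a cube whose interior meets every cell. Every unbounded cell meets one of the $2d$ hyperplanes bounding this cube. By the zone theorem, the unbounded cells have at most $CN^{d-1}$ vertices in total. Hence $\sum_{A\in\mathcal A_q}r_A\le CN^{d-1}$. Summing over $q$ proves the second inequality in (3). The first holds because the $k_A$ are non-negative integers.

**Step 5: Arbitrary vertex sets.** Approximate $V$ by labelled configurations $V^n\subseteq B$ in general position. The associated integers $k_A$ are bounded, so after passing to a subsequence they do not depend on $n$.

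Given $\varphi$ as in (1), define $\varphi^n$ on $V^n$ using the same weights and index sets. The numbers $e_A$ are unchanged, and the margins converge to $m_A$. Moreover,
$$
T(\varphi)\le T(\varphi^n)+\sum_i|w_i|\,d_H(\operatorname{conv}V_i,\operatorname{conv}V_i^n),
$$
and the last sum tends to zero. This proves the first estimate in (4).

If $x$ lies outside the null set $\bigcup_i\partial(\operatorname{conv}V_i)$, with boundaries taken in $\mathbb R^d$, then $\varphi^n(x)=\varphi(x)$ for all large $n$. Fatou's lemma gives $\operatorname{vol}\{\varphi\ne0\}\le\liminf_n\operatorname{vol}\{\varphi^n\ne0\}$, and the second estimate follows. ∎

*Proof of Theorem 3.4.* By adding vertices we may assume $|V|=N\ge d+1$. First let $\chi(\varphi)=0$. Lemma A.1 and the disjointness of the $R_A$ give
$$
\sum_A|e_A|^dm_A^d\le C\|E\varphi\|_d^d\qquad\text{and}\qquad\sum_{A:\,e_A\ne0}m_A^d\le C\mu\{E\varphi\ne0\}.
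$$
By Theorem 3.3 and Hölder's inequality,
$$
T(\varphi)\le\Big(\sum_Ak_A^{d/(d-1)}\Big)^{(d-1)/d}\Big(\sum_A|e_A|^dm_A^d\Big)^{1/d}\le CN^{d-1}\|E\varphi\|_d .
$$
The same argument bounds $\operatorname{vol}\{\varphi\ne0\}$, and Proposition 3.2 bounds $\|\varphi\|_{L^1}$. If $m_A>0$, Lemma A.1 also gives $|e_A|m_A\le\int|E\varphi(v_A,t)|\,dt$. Together with (3) and (4), this proves the second estimate in (6).

Now let $\chi(\varphi)\ne0$. Then $E\varphi=\chi(\varphi)$ on $\mathbb S\times[1,2]$. Thus $\mu\{E\varphi\ne0\}\ge1$, which makes the second estimate in (5) trivial, and $|\chi(\varphi)|\le\|E\varphi\|_d$. Pick $q\in V$ and put $\psi:=\varphi-\chi(\varphi)\mathbf 1_{\{q\}}$. Then $\chi(\psi)=0$, $\psi=\varphi$ almost everywhere, and $\|E\psi\|_d\le C\|E\varphi\|_d$. The first estimate in (5) follows from the case already treated. ∎

*Proof of Theorem 3.5.* In this proof constants may depend on $\mathcal F$. The function $D:=EK-EL$ is integer valued and uniformly bounded. It is definable jointly in $(v,t)$ and the parameters of $K$ and $L$.

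**Step 1: The bound on $\delta$.** Apply Lemma A.4 to the functions $x\mapsto v\cdot x$ and $x\mapsto v'\cdot x$ on the members of $\mathcal F$. It shows that $\omega(v):=\int_{-2}^2|D(v,t)|\,dt$ is $C$-Lipschitz on $\mathbb S$. Its maximum is $\delta\le C$, so $\omega\ge\delta/2$ on a cap of measure at least $c\delta^{d-1}$. Hence
$$
c\,\delta^d\le\|D\|_1\le C\mu\{D\ne0\}.
$$

**Step 2: Decomposition into bands.** If $\chi(K)\ne\chi(L)$, then $\delta\ge1$. The remaining estimate is then trivial, as its left-hand side is uniformly bounded. We therefore restrict to the definable set of pairs with $\chi(K)=\chi(L)$, for which $D(v,t)=0$ whenever $v\in\mathbb S$ and $|t|>1$.

The function $D(v,\cdot)$ is right-continuous. Indeed, by Hardt triviality, the set $\{x\in K:t<v\cdot x\le t+\eta\}$ is a product with a half-open interval for small $\eta>0$, so its $\chi_c$ vanishes. The same holds for $L$.

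Take a cell decomposition in the parameters, $v\in\mathbb S$, and $t$, with $t$ as the last variable. Choose it compatible with the level sets of $D$ and with the sets $\{\pm v_i\ge d^{-1/2}\}$. By right-continuity, the value of $D$ on each graph cell equals its value on the band directly above. Thus
$$
D(v,t)=\sum_{j=1}^{J}n_j\,\mathbf 1\big[v\in X_j,\ f_j(v)\le t<g_j(v)\big] \tag{12}
$$
with disjoint bands. The number $J$ and the non-zero integers $n_j$ do not depend on $(K,L)$. Each $X_j$ is the fibre of a cell, so it is empty or a cell, and in particular locally compact. The functions $f_j<g_j$ are definable and continuous jointly in $v$ and the parameters. Since $|D|\ge1$ on each band, we have $g_j-f_j\le\delta$.

**Step 3: Inversion.** Let $r\ge0$. The set $\{v\in\mathbb S:v\cdot(y-x)\le r\}$ is the whole sphere if $|y-x|\le r$, and a closed cap otherwise. Their Euler characteristics are $1+(-1)^{d-1}$ and $1$. By Fubini's theorem,
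$$
\int_{\mathbb S}EK(v,v\cdot x+r)\,d\chi_c(v)=\chi(K)+(-1)^{d-1}\chi(K\cap B(x,r)).
$$
Subtracting the same identity for $L$ and inserting (12) gives
$$
\chi(K\cap B(x,r))-\chi(L\cap B(x,r))=(-1)^{d-1}\sum_{j=1}^Jn_jG_j(x,r), \tag{13}
$$
where
$$
G_j(x,r):=\chi_c\{v\in X_j:f_j(v)-v\cdot x\le r\}-\chi_c\{v\in X_j:g_j(v)-v\cdot x\le r\}.
$$
Lemma A.4, with $x$ included among the parameters, yields $\int|G_j(x,r)|\,dr\le C\delta$. This proves the bound on the integral over $r$.

**Step 4: Volume.** For $r=0$ the left-hand side of (13) is $\mathbf 1_K(x)-\mathbf 1_L(x)$. Fix $j$. By the choice of the cell decomposition there is a signed coordinate vector $\xi$ with $v\cdot\xi\ge d^{-1/2}$ on $X_j$. Write $x=y+s\xi$ with $y\perp\xi$. Then $G_j(x,0)$ is the difference of the values of $\chi_c$ on the sublevel sets, at level $s$, of
$$
v\mapsto\frac{f_j(v)-v\cdot y}{v\cdot\xi}\qquad\text{and}\qquad v\mapsto\frac{g_j(v)-v\cdot y}{v\cdot\xi}.
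$$
These functions differ by at most $\sqrt d\,\delta$ on $X_j$. By Lemma A.4, $\int|G_j(y+s\xi,0)|\,ds\le C\delta$ uniformly in $y$. Integrating over $|y|\le1$ and summing over $j$ gives $\operatorname{vol}(K\triangle L)\le C\delta$. ∎
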